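# Sharp Regret Rates of Bayesian Risk-Averse Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret rate of Bayesian risk-averse posterior sampling for reinforcement learning (BRPS-RL). This algorithm plans with the nested conditional value at risk (CVaR), at risk level $\alpha$, of $n=\lceil 1/(1-\alpha)\rceil$ posterior samples. Its only previous guarantee required an added exploration bonus. For the unmodified algorithm with the uniform Dirichlet prior, we prove that the supremum over MDPs of the growth exponent of expected regret is exactly $1-1/n$. When $1/(1-\alpha)$ is an integer, the regret exponent is therefore the risk level itself. In that case we also determine the worst-case Bayesian regret over priors with $m$ independent uncertain transition rows. For long enough episodes, a single formula describes it at every horizon $T$, up to factors polynomial in the problem size and $\ln T$. The formula is linear for a time exponential in $m$ and eventually grows like $(T\ln^{m-1}T)^\alpha$. The Bayesian risk regret is $\widetilde O(\sqrt T)$ for independent rows, but can be linear for dependent rows. Finally, sharing one random quantile level among all Bellman backups removes both the exponential delay and the independence assumption.

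## 1. Introduction

A Bayesian risk Markov decision process (BRMDP) protects against model uncertainty by applying a posterior risk measure in every Bellman backup. An agent that follows its optimal policy avoids uncertain actions and may never learn about them. Wang and Zhou (2025) proposed replacing the posterior CVaR by the CVaR of a few posterior samples, so that sampling noise supplies the exploration. They called the resulting algorithm BRPS-RL.

Whether this noise is enough was left open. Wang and Zhou analyzed contextual bandits, and a variant for MDPs with an optimistic bonus. For BRPS-RL itself they defined a conventional regret and a Bayesian risk regret (BR-Regret), and explained why the nested, nonlinear backup prevented them from bounding either. Their experiments add a puzzle: a high risk level often beats Thompson sampling at first and loses to it later.

Our main contributions are the following. For this summary, let $n=1/(1-\alpha)\ge2$ be an integer.

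1. **The regret exponent is $\alpha$.** With the uniform Dirichlet prior, expected regret is at most $T^\alpha\operatorname{polylog}T$ on every fixed MDP. No smaller exponent is valid, even with two states (Theorem 3).
2. **A sharp Bayesian rate.** We prove an optimal inequality between the tails of the true value and the sampled risk-averse value (Theorem 1). It gives upper and lower bounds on Bayesian regret that agree up to polynomial factors (Theorem 4).
3. **BR-Regret and the role of independence.** For independent rows, BR-Regret is $\widetilde O(\sqrt T)$ at every risk level, with a constant that must be exponential in the number of states $S$ (Theorem 2). For arbitrary priors it can be linear, and the conventional exponent becomes $1-1/((n-1)S+O(n))$ (Theorem 5).
4. **A remedy.** Planning with one shared random quantile level gives polynomial constants for every prior. The upper tail of the level's distribution determines the exponent (Theorem 6).

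### Related Work

BRMDPs were developed by Lin, Ren and Zhou (2022) and Wang and Zhou (2023). Besides Wang and Zhou (2025), the closest work is Song, Wang and Zhou (2026). They obtain $\widetilde O(\sqrt T)$ Bayesian regret against both a true and a robust benchmark, using independent Dirichlet priors and a quantile schedule that rises over time. Here the risk attitude stays fixed, and Theorem 6 allows any prior.

The analysis of risk-neutral posterior sampling (Osband, Russo and Van Roy, 2013; Goo and Hong, 2026) uses the equality in law of the sampled and true models. Taking the worst of several samples destroys this equality. Other analyses use a constant probability of optimism (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017) or take the best of several samples (Agrawal and Jia, 2017). For bandits, it is known that understating uncertainty can cause polynomial or linear regret (Phan, Abbasi-Yadkori and Domke, 2019; Fan and Glynn, 2021), and that independent sampling can cause exponential delays (Zhang and Combes, 2021).

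The counting step in Theorem 1 is in the spirit of Clarkson and Shor (1989) and of the theory of unique sink orientations of grids (Gärtner, Morris and Rüst, 2008). A shared random confidence level appears in RandUCB (Vaswani et al., 2020).

## 2. Bayesian Risk-Averse Formulation

Consider an MDP with $S\ge2$ states, $A$ actions, known rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The unknown kernel $P$ has one row $P_j$ for each pair $j=(s,a)$. We write $pV=\sum_{s'}p(s')V(s')$, and $\|p-q\|$ for total variation distance. Policies are stationary and deterministic.

A *backup* is a family of monotone maps $\rho_j:\mathbb R^S\to\mathbb R$ with $\rho_j(0)=0$ and $\rho_j(V+c)=\rho_j(V)+c$ for constants $c$. Its Bellman operator
$$\mathcal TV(s)=\max_a\{r(s,a)+\gamma\rho_{s,a}(V)\}$$
is a monotone $\gamma$-contraction, as is the version with $a=\pi(s)$. Their fixed points lie in $[0,H]^S$, and greedy policies are optimal. We often use the following consequence, and its mirror image:
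$$\mathcal TV\ge V-c\quad\Longrightarrow\quad\text{the fixed point of }\mathcal T\text{ is at least }V-Hc.\tag{1}$$

Fix $\alpha\in(0,1)$ and $n=\lceil1/(1-\alpha)\rceil$. Let
$$\operatorname{VaR}_u(X)=\inf\{x:\mathbb P(X\le x)\ge u\},\qquad \operatorname{CVaR}_\alpha(X)=\frac1{1-\alpha}\int_0^{1-\alpha}\operatorname{VaR}_u(X)\,du .$$
Given a distribution $\psi$ on kernels, we use three backups.

- The true backup $P_jV$ has values $V^\pi$ and $V^*$.
- The BRMDP backup $\operatorname{CVaR}^\psi_\alpha(P_jV)$ has values $V^{\psi,\pi}$ and $V^{\psi,*}$.
- The sampled backup $\widehat C_\alpha(P^1_jV,\dots,P^n_jV)$ has values $\widehat V^\pi$ and $\widehat V$. Here $P^1,\dots,P^n$ are independent draws from $\psi$, and $\widehat C_\alpha$ is the CVaR of the empirical distribution.

The estimator $\widehat C_\alpha$ lies between the minimum and the mean of its arguments. We call $\alpha$ *integral* if $\alpha=1-1/n$, in which case $\widehat C_\alpha$ is the minimum. The levels $0.5,0.8,0.9,0.99$ tested by Wang and Zhou are all integral.

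> **Algorithm 1: BRPS-RL (Wang and Zhou, 2025).** For episodes $t=1,\dots,T$:
> 1. Draw $n$ kernels from the current posterior $\psi^t$.
> 2. Compute the sampled value $\widehat V_t$ and a greedy policy $\pi_t$.
> 3. Follow $\pi_t$ for $L$ steps and update the posterior.

Episode $t$ starts at $s_t$. All results hold both when the trajectory continues across episodes and when it is reset to $s_1$. Let $\mathcal F_t$ be the history before the draws of episode $t$. For $T\ge2$, define
$$\operatorname{Regret}(T)=\sum_{t=1}^T\big(V^*-V^{\pi_t}\big)(s_t),\qquad \text{BR-Regret}(T)=\mathbb E\sum_{t=1}^T\big(V^{\psi^t,*}-V^{\psi^t,\pi_t}\big)(s_t).$$
In BR-Regret, and in $\operatorname{BayesRegret}(T)=\mathbb E\operatorname{Regret}(T)$, the kernel is drawn from the prior. Wang and Zhou sum over all $L$ states of each episode. For fixed $L$, this changes our upper bounds only by a constant factor (Appendix A.2) and preserves our lower bounds.

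A prior has *independent rows* if the $P_j$ are independent under it. The likelihood factorizes over rows, so every posterior inherits this property. A row is *uncertain* if its prior is not a point mass.

## 3. Tail Comparison for the Sampled BRMDP

Suppose the true optimal value exceeds a threshold with some posterior probability. We need to know how often the sampled value does so too.

Let $\Gamma_m$ be a sum of $m\ge1$ independent standard exponential variables, and put
$$G(y)=\mathbb P(\Gamma_m>y)=e^{-y}\sum_{k<m}\frac{y^k}{k!}.$$
Define $h=h_{m,n}$ by
$$h\big(G(ny)\big)=G(y)\quad(0\le y\le\infty),\qquad h(x)=1\quad(x\ge1).\tag{2}$$

**Theorem 1 (Tail comparison).** *Let $\psi$ have independent rows, $m$ of them uncertain, and let $P\sim\psi$. For every state $s$ and every real $x$,*
$$\mathbb P\big(V^*(s)>x\big)\le h\Big(\mathbb P\big(\widehat V(s)>x\big)\Big).$$
*For integral $\alpha$, the function $h$ cannot be decreased at any point of $(0,1)$.*

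For $m=1$ we have $h(x)=x^{1/n}$. In general, the expansion $G(y)\sim e^{-y}y^{m-1}/(m-1)!$ gives
$$T\,h(1/T)\sim n^{1-m}\left(\frac{T\,(\ln T)^{m-1}}{(m-1)!}\right)^{1-1/n}\qquad(T\to\infty).\tag{3}$$
Thus the exponent does not compound, even though the risk measure is nested infinitely often and the MDP may have cycles.

**Proof Outline.** Uniqueness of the Bellman fixed point expresses the law of the worst-of-$k$ value as a reweighting of the law of the true value. The weight is $k^mR^{k-1}$, with the same random variable $R$ for every $k$. All these weights have mean one, which forces $-\ln R$ to have the law of $\Gamma_m$. A rearrangement gives the inequality. The full proof is in Appendix A.1. ∎

## 4. Regret Analysis for BRPS-RL

The upper bounds require episodes long enough to reach the rows on which a policy depends.

**Assumption 1.** Either $\gamma^L\le1/T$ or $L\ge S$.

Set $C_L=1$ in the first case and $C_L=H^S$ otherwise. Define
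$$\Lambda=\ln\big(2^{S+2}nHSALT^2\big),\qquad B=16\,C_LH^4SA\,(L+\Lambda\ln T).\tag{4}$$
For fixed $L\ge S$ we have $B=O(\ln^2T)$. For $L=\lceil H\ln T\rceil$, $B$ is polynomial in $S,A,H,\ln n$ and $\ln T$.

### 4.1 Bayesian Risk Regret (BR-Regret)

**Theorem 2 (BR-Regret).**

1. *Under Assumption 1, for every prior with independent rows,*
$$\text{BR-Regret}(T)\le\big(2+\alpha^{-nS/2}\big)\sqrt{BT}.$$
*For integral $\alpha$ we have $\alpha^{-nS/2}\le2^S$.*
2. *Let $\alpha$ be integral. For every $k$ there is an instance with $3k+3$ states and independent rows on which $\text{BR-Regret}(T)\ge\gamma^3HT/150$ whenever $2\le T\le e^{k/1250}$.*

Part 1 is the bonus-free guarantee that Wang and Zhou left open. Their bandit proof uses the fact that the sampled value is, in expectation, at least the Bayesian risk value. The instance in part 2 shows that this fact fails for MDPs.

**Proof Outline.** We measure all values from a pessimistic baseline built from confidence sets. The expected squared excess of $\widehat V_t$ over this baseline sums to at most $B$. Moreover, $\widehat V_t\ge V^{\psi^t,*}$ with conditional probability at least $\alpha^{nS}$. See Appendices A.2 and A.4. ∎

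### 4.2 Conventional Regret

We first fix the true MDP and use the prior of Wang and Zhou.

**Theorem 3 (Regret exponent).** *Run BRPS-RL with independent $\operatorname{Dirichlet}(1,\dots,1)$ priors and fixed $L\ge S$.*

1. *For every MDP there is a constant $C$ such that, for all $T\ge3$,*
$$\mathbb E\operatorname{Regret}(T)\le C\,T^{1-1/n}(\ln T)^C.$$
*Also, for $\delta\in(0,1)$, we have $\operatorname{Regret}(T)\le C\delta^{-n}(\ln T)^C$ with probability at least $1-\delta-3/T$.*
2. *For every $\varepsilon>0$ there is an MDP with two states and two actions on which $\mathbb E\operatorname{Regret}(T)\ge T^{1-1/n-\varepsilon}$ for all large $T$.*

For integral $\alpha$, the supremum of the regret exponents is therefore exactly $\alpha$. A typical run has polylogarithmic regret. The expectation is driven by rare runs in which a good action is abandoned after a poor start. This offers an explanation for good early performance followed by a large long-run average.

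The proof applies to any sample size $n\ge2$, whatever the risk level. Drawing more samples to reduce the bias of the CVaR estimate therefore worsens the exponent.

**Proof Outline.** The reciprocal of the posterior mass near the true kernel has polylogarithmic mean, uniformly in time. The wait for $n$ simultaneously accurate samples is at most the $n$th power of this reciprocal. Truncating the wait at $T$ gives the exponent. See Appendix A.5. ∎

Averaging over the prior gives a bound that is uniform over instances.

**Theorem 4 (Bayesian regret).**

1. *Under Assumption 1, for every prior with independent rows, $m$ of them uncertain,*
$$\operatorname{BayesRegret}(T)\le(3+\ln T)\sqrt B\;T\,h_{m,n}(1/T).$$
2. *Let $\alpha$ be integral. For all $m$, $L$ and $T$ there is such a prior, with $m+3$ states and two actions, for which*
$$\operatorname{BayesRegret}(T)\ge\frac{\gamma^2H}{11\,m\,(m+1+\ln T)}\;T\,h_{m,n}(1/T).$$

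Two consequences hold for integral $\alpha$.

1. **Long horizons.** Fix the problem size and $L\ge S$. By (3), the worst-case rate is $(T\ln^{m-1}T)^\alpha$, up to a factor of order between $1/\ln T$ and $\ln^2T$. The power of the logarithm must grow with $m$.
2. **Large problems.** Fix $\gamma$ and $n$, let $S$ and $A$ be polynomial in $m$, and take $T=\lceil e^{bm}\rceil$ and $L=\lceil H\ln T\rceil$. Cramér's theorem gives $G(xm)=e^{-m(x-1-\ln x)+o(m)}$ for $x>1$. Hence the worst-case regret per episode is exponentially small in $m$ if $b>n-1-\ln n$, and is $\Omega(m^{-2})$ if $0<b<n-1-\ln n$.

**Proof Outline.** Apply Theorem 1 at every height above the pessimistic baseline and integrate. The lower bound uses an instance that attains equality in Theorem 1. See Appendix A.6. ∎

### 4.3 Priors with Dependent Rows

Wang and Zhou also allow one parameter to govern many rows. BRPS-RL still learns in this case, but it can be much slower.

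**Theorem 5 (Dependent rows).**

1. *Fix $L\ge S$. There is a constant $C=C(S,A,\gamma,n,L)$ such that, for every prior,*
$$\operatorname{BayesRegret}(T)\le C\,T^{1-\frac1{(n-1)S+2}}\ln T.$$
2. *Let $\alpha$ be integral and $S\ge5$. For every $T$ there is an instance with*
$$\operatorname{BayesRegret}(T)\ge\frac{\gamma^2H}{4S^2}\,T^{1-\frac1{(n-1)(S-4)}}.$$
3. *For integral $\alpha$ there is an instance with $\text{BR-Regret}(T)=\gamma^2HT/4$ for all $T$.*

The nested backup may choose a different worst sample in each row. It can thereby assemble a model that the prior rules out. In the instance for part 2, the agent keeps rejecting an action that is optimal with posterior probability one. The proof is in Appendix A.7.

## 5. Planning with a Shared Random Quantile Level

Let $W$ be a random level in $(0,1)$ with density at most $1/(1-\alpha)$, and put $g(p)=\mathbb P(W>1-p)$. The quantile $\operatorname{VaR}_W(X)$ is an unbiased estimate of the distortion risk measure with distortion function $g$. This risk measure is coherent when the density is nonincreasing (Acerbi, 2002).

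> **Algorithm 2: Shared-level planning.** For episodes $t=1,\dots,T$:
> 1. Draw one independent copy $W_t$ of $W$.
> 2. Using the backup $\operatorname{VaR}^{\psi^t}_{W_t}(P_jV)$ in every row, compute the optimal value $\widehat V_t$ and a greedy policy $\pi_t$.
> 3. Follow $\pi_t$ for $L$ steps and update the posterior.

**Theorem 6 (Shared level).** *Consider Algorithm 2.*

1. *Suppose Assumption 1 holds and $g(p)\ge cp^\kappa$ on $[0,1]$, where $\kappa\ge2$ and $0<c\le1$. For every prior,*
$$\operatorname{BayesRegret}(T)\le(3+\ln T)\,c^{-1/\kappa}SA\sqrt B\;T^{1-1/\kappa},$$
$$\text{BR-Regret}(T)\le\big(2+g(\alpha)^{-1/2}\big)\sqrt{BT}.$$
2. *If $g(p)\le1/T$, there is a four-state instance with $\operatorname{BayesRegret}(T)\ge\gamma^2HpT/8$.*

So a tail $g(p)\asymp p^\kappa$ gives $\widetilde O(\sqrt T)$ regret for every prior if and only if $\kappa\le2$. Three choices are of particular interest.

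- Let $g(p)=p^{1/(1-\alpha)}$. For integral $\alpha$, each individual backup has the same law as in BRPS-RL. The regret is $\widetilde O(T^{\max\{\alpha,1/2\}})$ for every prior, with polynomial constants when $L=\lceil H\ln T\rceil$.
- Let $W$ be uniform on $(0,1-\alpha)$. The backup is exactly unbiased for CVaR, and the regret can be linear.
- Let $W$ be uniform on $(0,1-\alpha)$ with probability $1-c$, and uniform on $(0,1)$ otherwise. The backup is unbiased for $(1-c)\operatorname{CVaR}_\alpha+c\,\mathbb E$, and both regrets are $\widetilde O(\sqrt{T/c})$.

**Proof Outline.** A union bound over rows replaces Theorem 1. Song, Wang and Zhou (2026) use a related comparison to bound posterior values from below. See Appendix A.8. ∎

## 6. Conclusion

BRPS-RL learns without an exploration bonus. With independent rows it tracks its risk-averse objective at a square-root rate, while its conventional regret has exponent $1-1/n$. Its exponential delay and its sensitivity to dependent priors come from how the backups are randomized, and a shared level removes both. We have not optimized the polynomial factor $B$, treated episodes shorter than Assumption 1 allows, or closed the gap between the exponents in Theorem 5.

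## References

- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.
- C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance*, 2002.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- S. Agrawal and R. Jia. Posterior sampling for reinforcement learning: worst-case regret bounds. arXiv:1705.07041, 2017.
- K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 1989.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- B. Gärtner, W. Morris and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 2008.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
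- Y. Lin, Y. Ren and E. Zhou. Bayesian risk Markov decision processes. *NeurIPS*, 2022.
- I. Osband, D. Russo and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
- M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling with approximate inference. *NeurIPS*, 2019.
- M. Song, Y. Wang and E. Zhou. Evolving robustness–exploration trade-off in online reinforcement learning via quantile Bayesian risk MDPs. arXiv:2605.24345, 2026.
- S. Vaswani, A. Mehrabian, A. Durand and B. Kveton. Old dog learns new tricks: randomized UCB for bandit problems. *AISTATS*, 2020.
- Y. Wang and E. Zhou. Bayesian risk-averse Q-learning with streaming observations. *NeurIPS*, 2023.
- Y. Wang and E. Zhou. Online Bayesian risk-averse reinforcement learning. arXiv:2509.14077, 2025.
- R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*, 2021.

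## Appendix A. Technical Proofs

Let $N_t(j)$ count the visits to $j$ before episode $t$. Given $P$, we generate transitions from independent *tapes*: the tape of row $j$ is an i.i.d. sequence with law $P_j$, and each visit reads its next entry. Hoeffding's inequality and a union bound over subsets of states show that the empirical law $\bar p_N$ of the first $N$ entries satisfies
$$\mathbb P(\|\bar p_N-P_j\|>x)\le2^Se^{-2Nx^2}.\tag{5}$$

Let $d^\pi_s(j)$ be the expected discounted number of visits to $j$ from $s$, under $\pi$ and the true kernel. Its total mass is $H$. Suppose a backup satisfies $|\rho_j(V)-P_jV|\le H\varepsilon_j$ on $[0,H]^S$, and write $V^{\rho,\pi}$ for its value under $\pi$. Subtracting the two Bellman equations and iterating gives
$$|V^{\rho,\pi}(s)-V^\pi(s)|\le H\sum_jd_s^\pi(j)\,\varepsilon_j.\tag{6}$$

### A.1 Proof of Theorem 1

First let $\psi$ have finite support. For $q\in\mathbb R^{SA}$ put
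$$f_j(p,q)=r(j)+\gamma\sum_{s'}p(s')\max_aq(s',a).$$
Take independent draws $P^1,P^2,\dots$ from $\psi$. For $k\ge1$, let $Q^{(k)}$ be the unique solution of the contraction equation
$$q_j=\min_{i\le k}f_j(P^i_j,q)\quad\text{for all }j.$$
Then $\max_aQ^{(1)}(s,a)$ has the law of $V^*(s)$. By monotonicity, $\widehat V(s)\ge\max_aQ^{(n)}(s,a)$.

For a fixed vector $q$, define
$$\mu_j(q)=\mathbb P\big(f_j(P_j,q)=q_j\big),\qquad\nu_j(q)=\mathbb P\big(f_j(P_j,q)>q_j\big).$$
By uniqueness, $Q^{(k)}=q$ exactly when $q$ satisfies every row equation. These events are independent, so
$$\mathbb P(Q^{(k)}=q)=\prod_j\big[(\mu_j+\nu_j)^k-\nu_j^k\big].$$
The factor of a row that is not uncertain equals $\mu_j\in\{0,1\}$. Write each of the other $m$ factors as $k\mu_j\int_0^1(\nu_j+\xi\mu_j)^{k-1}d\xi$. Let the $\xi_j$ be independent uniform variables on $(0,1)$, independent of the draws, and set
$$R=\prod_{j\text{ uncertain}}\big(\nu_j(Q^{(1)})+\xi_j\,\mu_j(Q^{(1)})\big)\in[0,1].$$
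Since $\prod_j\mu_j(q)=\mathbb P(Q^{(1)}=q)$, every set $\mathcal Q$ satisfies
$$\mathbb P(Q^{(k)}\in\mathcal Q)=k^m\,\mathbb E\big[\mathbf 1\{Q^{(1)}\in\mathcal Q\}\,R^{k-1}\big].\tag{7}$$

Taking $\mathcal Q=\mathbb R^{SA}$ gives $\mathbb ER^{k-1}=k^{-m}=\mathbb Ee^{-(k-1)\Gamma_m}$ for all $k\ge1$. Moments determine a law on $[0,1]$, so $R$ has the law of $e^{-\Gamma_m}$.

Now let $\mathcal Q=\{q:\max_aq(s,a)>x\}$, and choose $y$ with $\mathbb P(Q^{(1)}\in\mathcal Q)=G(y)$. Among events of this probability, the integral of $R^{n-1}$ is smallest on $\{R<e^{-y}\}$. Hence (7) gives
$$\mathbb P(\widehat V(s)>x)\ge n^m\,\mathbb E\big[\mathbf 1\{\Gamma_m>y\}e^{-(n-1)\Gamma_m}\big]=G(ny).$$
Applying the increasing function $h$ proves the inequality.

For general $\psi$, round each uncertain row to a finite $\eta$-net, both in $P$ and in the samples. Independence is preserved, and by (1) each optimal value moves by at most $H^2\eta$. The argument above remains valid if some of the $m$ rows become point masses. Therefore
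$$\mathbb P\big(V^*(s)>x+2H^2\eta\big)\le h\big(\mathbb P(\widehat V(s)>x)\big).$$
Let $\eta\downarrow0$. Sharpness is proved in Appendix A.6. ∎

### A.2 A Pessimistic Baseline

This subsection applies to both algorithms and to every prior, under Assumption 1. The use of confidence sets for posterior samples follows Osband, Russo and Van Roy (2013).

Let $\mathcal C_{t,j}$ consist of the distributions within $\sqrt{\Lambda/(2N_t(j))}$ of the empirical row. If $N_t(j)=0$, let it be the whole simplex. Its diameter is at most
$$\varepsilon_t(j)=\min\{1,\sqrt{2\Lambda/N_t(j)}\}.$$
Put $\mathcal C_t=\prod_j\mathcal C_{t,j}$ and $\chi_t=\psi^t(\mathcal C_t^c)$. By (5) and a union bound over rows and counts,
$$\mathbb E\chi_t=\mathbb P(P\notin\mathcal C_t)\le\delta_0:=\frac1{4nHT}.$$
Let $\underline V_t$ and $\underline V_t^\pi$ be the values of the backup $\min_{p\in\mathcal C_{t,j}}pV$. The baseline $v_t=\underline V_t(s_t)$ is $\mathcal F_t$-measurable. Define the nonnegative variables
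$$Y_t=v_t-\underline V_t^{\pi_t}(s_t),\qquad Z_t=\big(\widehat V_t(s_t)-v_t\big)^+.$$

**Lemma A.1.** $\sum_t\mathbb E(Y_t+Z_t)^2\le B$.

*Proof.* Let $\mathcal G_t$ be the event that $P\in\mathcal C_t$ and that, for all $j$ and $V$, the algorithm's backup lies between the minimum and maximum of $pV$ over $\mathcal C_{t,j}$. The second condition holds for Algorithm 1 if all samples lie in $\mathcal C_t$. It holds for Algorithm 2 if $\chi_t<W_t\le1-\chi_t$, and $W_t$ has density at most $n$. In both cases $\mathbb P(\mathcal G_t^c)\le3n\delta_0$.

Put $d_t=d^{\pi_t}_{s_t}$ and $w_t=H\sum_jd_t(j)\varepsilon_t(j)$. On $\mathcal G_t$ we have $\widehat V_t\ge\underline V_t$, so (6) gives
$$Y_t+Z_t=\widehat V_t^{\pi_t}(s_t)-\underline V_t^{\pi_t}(s_t)\le2w_t.$$
Off this event, $Y_t+Z_t\le H$. By Cauchy–Schwarz, $w_t^2\le H^3\sum_jd_t(j)\varepsilon_t(j)^2$.

Let $\bar d_t(j)$ be the expected number of visits to $j$ during episode $t$, given $\mathcal F_t$, $P$ and $\pi_t$. We claim that
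$$\sum_jd_t(j)\varepsilon_t(j)^2\le C_L\sum_j\bar d_t(j)\varepsilon_t(j)^2+H/T.$$
If $\gamma^L\le1/T$, this follows by cutting off the discounted sum after $L$ steps. If $L\ge S$, decompose each walk from $s_t$ into a self-avoiding path with a closed walk attached at each of its at most $S$ vertices. The closed walks at any vertex have total discounted weight at most $H$. Thus $d_t\le H^S\bar d_t$.

Finally, for each $j$,
$$\sum_t\big(N_{t+1}(j)-N_t(j)\big)\varepsilon_t(j)^2\le2L+4\Lambda\ln T.$$
Indeed, episodes with $N_t(j)<L$ contribute at most $2L$. In the others, $(N_{t+1}-N_t)/N_t\le2\ln(N_{t+1}/N_t)$, and the logarithms telescope. Combining these bounds,
$$\sum_t\mathbb E(Y_t+Z_t)^2\le4H^3\big[C_LSA(2L+4\Lambda\ln T)+H\big]+H\le B.\qquad∎$$

For $z>0$, define
$$p_t(z)=\mathbb P\big(V^*(s_t)>v_t+z\mid\mathcal F_t\big),\qquad x_t(z)=\mathbb P(Z_t>z\mid\mathcal F_t).$$
Lemma A.1 and Markov's inequality give
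$$\frac1T\sum_t\mathbb Ex_t(z)\le\frac B{Tz^2}.\tag{8}$$

**Lemma A.2.**
$$\operatorname{BayesRegret}(T)\le\int_0^H\sum_t\mathbb Ep_t(z)\,dz+2\sqrt{BT},$$
$$\text{BR-Regret}(T)\le\sum_t\mathbb E\big(V^{\psi^t,*}(s_t)-v_t\big)^++2\sqrt{BT}.$$

*Proof.* If $P\in\mathcal C_t$, then $V^{\pi_t}\ge\underline V_t^{\pi_t}$. The conventional loss in episode $t$ is therefore at most
$$(V^*(s_t)-v_t)^++Y_t+H\mathbf 1\{P\notin\mathcal C_t\}.$$
For $V\in[0,H]^S$, the quantile formula for CVaR gives
$$\operatorname{CVaR}^{\psi^t}_\alpha(P_jV)\ge\min_{p\in\mathcal C_{t,j}}pV-nH\chi_t.\tag{9}$$
By (1), $V^{\psi^t,\pi_t}\ge\underline V_t^{\pi_t}-nH^2\chi_t$. The Bayesian risk loss is therefore at most
$$(V^{\psi^t,*}(s_t)-v_t)^++Y_t+nH^2\chi_t.$$
Sum over $t$, using $\sum_t\mathbb EY_t\le\sqrt{BT}$ and $nH^2\delta_0T\le\sqrt{BT}$. ∎

**Lemma A.3.**

1. *Let $\varphi\ge0$ be concave and nondecreasing on $[0,\infty)$, with $\varphi(x)/\sqrt x$ nonincreasing. If $p_t(z)\le\varphi(x_t(z))$ for all $t$ and $z$, then*
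$$\operatorname{BayesRegret}(T)\le\sqrt B\,\big(T\varphi(1/T)\ln T+3\sqrt T\big).$$
2. *If $\mathbb P(\widehat V_t\ge V^{\psi^t,*}\mid\mathcal F_t)\ge q>0$ for all $t$, then $\text{BR-Regret}(T)\le(2+q^{-1/2})\sqrt{BT}$.*

*Proof.* For $z\le H\le\sqrt B$, Jensen's inequality and (8) give
$$\sum_t\mathbb Ep_t(z)\le T\varphi\Big(\frac B{Tz^2}\Big)\le\frac{\sqrt B}{z}\,T\varphi(1/T).$$
Integrate this over $[H/T,H]$. The interval $[0,H/T]$ contributes at most $H\le\sqrt{BT}$. Lemma A.2 now gives part 1.

For part 2, $\mathbb E[Z_t^2\mid\mathcal F_t]\ge q\,\big((V^{\psi^t,*}(s_t)-v_t)^+\big)^2$. Apply Cauchy–Schwarz and Lemmas A.1 and A.2. ∎

**Counting every step of an episode.** Let $P^{\pi_t}$ be the true transition matrix under $\pi_t$. The vector $D=V^*-V^{\pi_t}$ satisfies $D\ge\gamma P^{\pi_t}D$. Its expected value $\ell$ steps into the episode is thus at most $\gamma^{-\ell}D(s_t)$.

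For $D=V^{\psi^t,*}-V^{\psi^t,\pi_t}$, superadditivity of CVaR gives $D(s)\ge\gamma\operatorname{CVaR}_\alpha^{\psi^t}(P_{s,\pi_t(s)}D)$. When $P\in\mathcal C_t$, applying (9) and iterating bounds the expected value after $\ell$ steps by
$$\gamma^{-\ell}\big(D(s_t)+w_t+nH^2\chi_t\big).$$
The proof of Lemma A.1 gives $\sum_t\mathbb Ew_t\le\sqrt{BT}$, and the event $P\notin\mathcal C_t$ has probability at most $\delta_0$. This proves the claim in Section 2.

### A.3 The Lower-Bound Instances

A *hub MDP of depth $d$* starts at a state $o$ with two actions. The safe action is known to stay at $o$ and pays $\gamma^d\tau$. The risky action leads, after exactly $d$ transitions, to one of two absorbing states. The good absorbing state pays $1$ per step, and all remaining rewards are zero. States other than $o$ have one action. A common action set is obtained by adding a zero-reward action that is known to lead to the bad absorbing state.

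For any backup, write the value of the risky action as $\gamma^dH$ times its *score*. The true score is the probability of reaching the good state. The risky action can be greedy only if its score is at least $\tau$.

**Lemma A.4.** *Suppose that, when the posterior equals the prior, the algorithm's score is at least $\tau$ with probability at most $1/T$. Then*
$$\operatorname{BayesRegret}(T)\ge\tfrac14\gamma^dHT\;\mathbb E(\text{true score}-\tau)^+.$$
*The same bound holds for BR-Regret, with the score of the prior BRMDP in place of the true score.*

*Proof.* The safe action reveals nothing. With probability at least $(1-1/T)^T\ge1/4$, independently of $P$, the algorithm therefore takes it in every episode. Its value is $\gamma^dH\tau$, and all losses are nonnegative. ∎

The *basic hub with $m$ leaves* has $d=2$ and $m+3$ states. Its risky action is known to move to a uniformly random leaf. Leaf $j$ moves to the good state with probability $p_j$, and to the bad state otherwise. The true score is $\frac1m\sum_jp_j$. For integral $\alpha$, the BRPS-RL score is $\frac1m\sum_j\min_{i\le n}p^i_j$.

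### A.4 Proof of Theorem 2

*Part 1.* Let $\pi$ be optimal for the current BRMDP, and let $V=V^{\psi^t,*}$. A bounded random variable is at least its $\operatorname{VaR}_{1-\alpha}$, and hence at least its CVaR, with probability at least $\alpha$. By independence, with conditional probability at least $\alpha^{nS}$,
$$P^i_{s,\pi(s)}V\ge\operatorname{CVaR}^{\psi^t}_\alpha(P_{s,\pi(s)}V)\quad\text{for all }i\text{ and }s.$$
On this event (1) gives $\widehat V_t\ge V$. Apply Lemma A.3(2). For integral $\alpha$, we have $\alpha^n=(1-1/n)^n\ge1/4$.

*Part 2.* Take a hub of depth $3$ with $\tau=0.72$. The risky action is known to move uniformly to one of $k$ branch states, each with two leaves of its own. The remaining transitions are deterministic but unknown, and their priors are independent. Each branch leads to either of its leaves with prior probability $1/2$. Each leaf leads to the bad state with prior probability $1/(4n)$, and to the good state otherwise.

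The CVaR of each leaf's success indicator is $3/4$, so the BRMDP score is $3/4$.

The sampled score is an average of $k$ independent indicators. A branch contributes $1$ exactly when every leaf selected by some sample succeeds in all $n$ samples. Both leaves are selected with probability at least $1/2$, and a given leaf succeeds in all samples with probability at most $e^{-1/4}$. Each indicator therefore has mean at most
$$\tfrac12\big(e^{-1/4}+e^{-1/2}\big)<0.7.$$
By Hoeffding's inequality, the sampled score reaches $0.72$ with probability at most $e^{-k/1250}\le1/T$. Lemma A.4 gives $\text{BR-Regret}(T)\ge0.03\,\gamma^3HT/4\ge\gamma^3HT/150$. ∎

### A.5 Proof of Theorem 3

Here $P$ is fixed, and constants may depend on the MDP, $n$ and $L$.

**Upper bound.** Let $\Delta$ be the smallest positive value of $V^*(s)-V^\pi(s)$ over all $s$ and $\pi$. If there is none, the regret is zero. Put $\eta=\Delta/(3H^2)\le1/3$. Let $\beta_{j,N}$ be the posterior mass of $\{p:\|p-P_j\|\le\eta\}$ after $N$ entries of tape $j$.

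**Lemma A.5.**
$$\mathbb E[1-\beta_{j,N}]\le\big(2^S+(N+1)^S\big)e^{-N\eta^2/2},\qquad\mathbb E[1/\beta_{j,N}]\le2\Big(\frac{N+1}\eta\Big)^{S-1}.$$

*Proof.* There are $M_N=\binom{N+S-1}{S-1}\le(N+1)^S$ possible count vectors. Let $\ell_p(c)$ be the multinomial probability of counts $c$ under $p$. The posterior has density $M_N\ell_p(c)$ with respect to the uniform distribution.

The method of types and Pinsker's inequality give $\ell_p(c)\le e^{-2N\|p-\bar p_N\|^2}$. Hence $1-\beta_{j,N}\le M_Ne^{-N\eta^2/2}$ whenever $\|\bar p_N-P_j\|\le\eta/2$. Together with (5), this proves the first bound.

Next put $\zeta=\eta/(N+1)$. The points $p=(1-\zeta)P_j+\zeta q$, with $q$ in the simplex, form a set of uniform measure $\zeta^{S-1}$ within distance $\eta$ of $P_j$. On this set, $\ell_p(c)\ge(1-\zeta)^N\ell_{P_j}(c)\ge\ell_{P_j}(c)/2$. Thus
$$\beta_{j,N}\ge\tfrac12\zeta^{S-1}M_N\ell_{P_j}(c).$$
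Summing $\ell_{P_j}(c)/\beta_{j,N}$ over count vectors proves the second bound. ∎

By the first bound, we can choose $N_0=O(\ln T)$ such that the event
$$\mathcal E=\Big\{\sum_j\sum_{N\ge N_0}(1-\beta_{j,N})\le1/T\Big\}$$
has probability at least $1-1/T$. Define
$$\Xi=\prod_j\Big(2+\sum_{N<N_0}1/\beta_{j,N}\Big).$$
The tapes are independent, so the second bound gives $\mathbb E\,\Xi\le C(\ln T)^C$. On $\mathcal E$, we have $\prod_j\beta_{j,N_t(j)}\ge1/\Xi$ for every $t$.

We now use an explore-or-exploit argument in the style of Kearns and Singh (2002). In episode $t$, call row $j$ *known* if $N_t(j)\ge N_0$. Call it *accurate* if all its $n$ samples are within $\eta$ of $P_j$. Call a policy *exploring* if, from $s_t$, it reaches an unknown row with positive probability under $P$. Since $L\ge S$, it then does so within the episode with probability at least $c_0=p_{\min}^S$, where $p_{\min}$ is the smallest positive entry of $P$.

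Given $\mathcal F_t$, let $u_t$ be the probability that the episode visits an unknown row, and let $b_t$ be the probability that $V^{\pi_t}(s_t)<V^*(s_t)$. Then $\pi_t$ is exploring with conditional probability at most $u_t/c_0$. By (6), a policy that reaches only accurate rows satisfies $|\widehat V_t^\pi(s_t)-V^\pi(s_t)|\le\Delta/3$. There are two cases on $\mathcal E$.

*Case 1: some policy that is optimal at $s_t$ is not exploring.* Suppose all known rows are accurate and $\pi_t$ is not exploring. Comparing the sampled values of the two policies shows that $\pi_t$ loses at most $2\Delta/3$, and therefore loses nothing. Hence $b_t\le u_t/c_0+n/T$.

*Case 2: every policy that is optimal at $s_t$ is exploring.* All rows are accurate with conditional probability at least $\Xi^{-n}$. In that event $\pi_t$ is optimal at $s_t$, and so is exploring. Hence $b_t\le1\le\Xi^nu_t/c_0$.

In both cases,
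$$b_t\le\Xi^nu_t/c_0+n/T.\tag{10}$$

Let $I_t$ indicate that episode $t$ visits an unknown row, so $\sum_tI_t\le SAN_0$. The process $\exp\sum_{i\le t}(u_i/2-I_i)$ is a supermartingale. With probability at least $1-1/T$, it follows that
$$\sum_tu_t\le U:=2SAN_0+2\ln T.$$
Outside an event of probability $2/T$, (10) therefore gives
$$\sum_tb_t\le n+\min\{T,\;\Xi^nU/c_0\}\le n+T^{1-1/n}(U/c_0)^{1/n}\,\Xi.$$
Since $\mathbb E\operatorname{Regret}(T)\le H\,\mathbb E\sum_tb_t$, the bound in expectation follows.

Let $J_t$ indicate a positive loss in episode $t$. Then $\exp\sum_{i\le t}(J_i-2b_i)$ is a supermartingale, so $\sum_tJ_t\le2\sum_tb_t+\ln T$ with probability at least $1-1/T$. Also, $\Xi\le\mathbb E\,\Xi/\delta$ with probability at least $1-\delta$. Combining these with $\sum_tb_t\le n+\Xi^nU/c_0$ proves the high-probability bound.

**Lower bound.** Fix $\eta\in(0,1/4)$ and put $\theta=\frac12+\eta$. Take states $\{0,1\}$ and rewards $r(s,a)=s$. State $1$ always returns to $0$. From state $0$, actions $1$ and $2$ lead to state $1$ with probabilities $\theta$ and $1/2$, respectively. A policy with $\pi(0)=2$ loses a positive constant from either state. Since $L\ge2$, every episode acts at state $0$.

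The sampled difference $D=\widehat V_t(1)-\widehat V_t(0)$ satisfies $|D-1|\le\gamma|D|$, so $D>0$. Consequently $\pi_t(0)$ maximizes the index $\widehat C_\alpha(p^1_a,\dots,p^n_a)$, where $p_a^i=P^i_{0,a}(1)$.

Let $k$ be an integer chosen below. Condition on tapes with the following two properties.

- The first $k+L$ entries of tape $(0,1)$ are zero. This has probability $(\frac12-\eta)^{k+L}$.
- For every $N$, the first $N$ entries of tape $(0,2)$ contain at most $\theta N$ zeros. This has a positive probability independent of $T$, because the corresponding random walk has negative drift.

Call an episode *critical* if $k\le N_t(0,1)<k+L$. An *escape* is a critical episode with $\pi_t(0)=1$. Without an escape, at most $k$ episodes use action $1$ at state $0$.

Put $K=\lfloor(1-\eta)nk\rfloor$. In a critical episode, the samples $p_1^i$ are $\operatorname{Beta}(1,N+1)$ with $N\ge k$. Thus the variables $-(N+1)\ln(1-p_1^i)$ are standard exponentials. The index is at most the sample mean, so Jensen's and Chernoff's inequalities give
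$$\mathbb P(\text{index of action }1\ge x)\le\mathbb P\big(\Gamma_n\ge-nk\ln(1-x)\big)\le\eta^{-n}(1-x)^K.$$
The index of action $2$ is at least the smallest of its samples. Their law is $\operatorname{Beta}(M-b,b)$, where $M=N_t(0,2)+2$ and $b\le\theta M$. The conditional probability of an escape is therefore at most
$$n\eta^{-n}\,\mathbb E(1-p_2^1)^K\le n\eta^{-n}\phi_K(M),\qquad\phi_K(M)=\prod_{i=0}^{K-1}\frac{\theta M+i}{M+i}.$$

Up to and including the first escape, each value of $M$ occurs in at most one critical episode. The probability of any escape is thus at most $n\eta^{-n}\sum_{M=2}^{LT+2}\phi_K(M)$.

For $M\ge K/\eta$, we have $\phi_K(M)\le(\frac12+2\eta)^K$. For $M<K/\eta$,
$$\phi_K(M)\le(1+K/M)^{-(1-\theta)M}\le(1+\eta)^{-(1-\theta)M}.$$
By dominated convergence, the sum over $M<K/\eta$ tends to zero as $K\to\infty$.

Choose the least $k$ for which $n\eta^{-n}(LT+1)(\frac12+2\eta)^K\le1/4$. Then
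$$k=\frac{\ln T}{(1-\eta)\,n\,|\ln(\frac12+2\eta)|}+O(1).$$
For large $T$, the conditional probability of no escape is at least $1/2$. Hence, for constants $c,c'>0$,
$$\mathbb E\operatorname{Regret}(T)\ge c\,(\tfrac12-\eta)^k(T-k)\ge c'\,T^{1-\lambda/n},\qquad\lambda=\frac{\ln(\frac12-\eta)}{(1-\eta)\ln(\frac12+2\eta)}.$$
Since $\lambda\to1$ as $\eta\downarrow0$, part 2 follows. ∎

### A.6 Proof of Theorem 4

The hazard rate $\lambda(y)=-G'(y)/G(y)$ is nondecreasing and at most $1$, as the formula for $G$ shows. At $x=G(ny)$,
$$h'(x)=n^{-m}e^{(n-1)y},\qquad\frac{d\ln h}{d\ln x}=\frac{\lambda(y)}{n\lambda(ny)}\le\frac1n.$$
So $h$ is concave and $x^{-1/n}h(x)$ is nonincreasing. In particular, $Th(1/T)\ge\sqrt T$.

*Part 1.* Theorem 1, applied to $\psi^t$, gives $p_t(z)\le h(x_t(z))$. Apply Lemma A.3(1) with $\varphi=h$.

*Part 2.* For $y>0$, take the basic hub with
$$p_j=\frac{\min\{E_j,y+1\}}{y+1},\qquad\tau=\frac y{m(y+1)},$$
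where the $E_j$ are independent standard exponentials. The true score exceeds $\tau$ exactly when $\sum_jE_j>y$, which has probability $G(y)$. A minimum of $n$ standard exponentials has rate $n$. So the sampled score exceeds $\tau$ with probability $G(ny)$, and equals $\tau$ with probability zero. This gives equality in Theorem 1 at $s=o$ and $x=\gamma^2H\tau$, and proves its sharpness.

Now choose $y$ with $G(ny)=1/T$. Since $G(ny)\le2^me^{-ny/2}$ and $n\ge2$, we have $y\le m+\ln T$. If $\sum_jE_j\ge y+1$, the true score exceeds $\tau$ by at least $1/(m(y+1))$. This event has probability
$$G(y+1)\ge G(y)/e=h(1/T)/e.$$
Lemma A.4 and $4e<11$ complete the proof. ∎

### A.7 Proof of Theorem 5

*Part 1.* Fix $z\in(0,H]$ and put $\zeta=z/(4H)$. Write $V^*_P$ for the optimal value under kernel $P$. Partition the kernels according to a selected optimal policy and the grid cube of side $\zeta$ that contains $V^*_P$. There are at most $M=A^S(5H^2/z)^S$ cells.

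Suppose all $n$ samples lie in one cell, with policy $\pi$, and put $V=V^*_{P^1}$. For all $i$ and $s$,
$$r(s,\pi(s))+\gamma P^i_{s,\pi(s)}V\ge V^*_{P^i}(s)-\zeta\ge V(s)-2\zeta.$$
By (1), $\widehat V_t\ge V-z/2$. Intersect each cell with $\{P:V_P^*(s_t)>v_t+z\}$. The masses of these intersections sum to $p_t(z)$, so convexity of the $n$th power gives
$$x_t(z/2)\ge M^{1-n}p_t(z)^n.$$
Put $D=(n-1)S+2$. By Jensen's inequality and (8),
$$\frac1T\sum_t\mathbb Ep_t(z)\le\min\{1,(z_0/z)^{D/n}\},\qquad z_0=C'(B/T)^{1/D},$$
where $C'$ depends only on $S,A,\gamma,n$. Since $D/n\ge2$, the integral over $z$ is at most $2z_0$. Now use Lemma A.2 and $B=O(\ln^2T)$.

*Part 2.* Take the basic hub with $m=S-3$ leaves, and let $(p_1,\dots,p_m)$ be uniform on the simplex. The true score is always $1/m$. Put $\tau=(1-\varepsilon)/m$.

The sampled score reaches $\tau$ only if $\sum_j\min_ip_j^i\ge1-\varepsilon$. This forces $p_j^i\ge p_j^1-\varepsilon$ for all $i$ and $j$. Given $p^1$, each other sample must then lie in a simplex of relative volume $(m\varepsilon)^{m-1}$. The probability that all do so is at most $(m\varepsilon)^{(m-1)(n-1)}$. Choose
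$$\varepsilon=m^{-1}T^{-1/((m-1)(n-1))}.$$
Lemma A.4 gives regret at least $\gamma^2HT\varepsilon/(4m)$, which implies the claim.

*Part 3.* Take a hub of depth $2$ with $4n$ leaves and $\tau=1/2$. Under the prior, one leaf $J$ is chosen uniformly. The risky action leads to $J$. Leaf $J$ leads to the bad state, and every other leaf leads to the good state.

Each leaf fails with prior probability $1/(4n)$, so the BRMDP score is $3/4$. Every sampled destination of the risky action fails in its own sample, so the sampled score is $0$. The algorithm always takes the safe action and incurs Bayesian risk loss $\gamma^2H/4$ in each episode. ∎

### A.8 Proof of Theorem 6

*Part 1.* Condition on $\mathcal F_t$, and let $V^u$ be the optimal value for the backup $\operatorname{VaR}_u^{\psi^t}$. This vector is deterministic. By a union bound, with probability at least $1-SA(1-u)$,
$$P_jV^u\le\operatorname{VaR}^{\psi^t}_u(P_jV^u)\quad\text{for all }j.$$
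On this event the mirror image of (1) gives $V^*\le V^u$. Therefore $SA(1-u)<p_t(z)$ forces $V^u(s_t)>v_t+z$. Since $\widehat V_t=V^{W_t}$,
$$x_t(z)\ge g\Big(\frac{p_t(z)}{SA}\Big)\ge c\Big(\frac{p_t(z)}{SA}\Big)^\kappa.$$
Apply Lemma A.3(1) with $\varphi(x)=SA(x/c)^{1/\kappa}$.

With probability $g(\alpha)$ we have $W_t>1-\alpha$. The quantile backup then dominates the CVaR backup, so $\widehat V_t\ge V^{\psi^t,*}$. Lemma A.3(2) gives the bound on BR-Regret.

*Part 2.* Take the basic hub with one leaf and $\tau=1/2$. Let $p_1=1$ with prior probability $p$, and $p_1=0$ otherwise. The algorithm's score is $\mathbf 1\{W_t>1-p\}$, which equals $1$ with probability $g(p)\le1/T$. Since $\mathbb E(p_1-\tau)^+=p/2$, Lemma A.4 gives the result. ∎
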